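\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cop}{\mathcal{COP}^p}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Upper bound theorems for the minimal zeros of copositive matrices: sharp cases and a general estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A face of the cone $\cop$ of copositive matrices is described by its minimal zeros and their sets of active indices. We study how many minimal zeros there can be. Let $U(p,k)$ be the largest number of vertices of a polytope of dimension $p-k$ with at most $p$ facets. We prove that a copositive matrix with at most two negative eigenvalues on the span of its zeros has at most $U(p,k)$ minimal zeros with $k$ positive components, and at most $\varphi^p$ minimal zeros in all, where $\varphi$ is the golden ratio. For arbitrary copositive matrices, we prove the bound $U(p,k)$ when $k\le 3$ or $k\ge p-2$. The numbers $U(p,k)$ and the base $\varphi$ cannot be decreased. Without any restriction, we show that there are $O(2^p/p^2)$ minimal zeros, and exponentially fewer than $2^p$ of those that have linearly many active indices outside their support. Whether the bound $U(p,k)$ holds for all copositive matrices and all $k$ remains open.
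\end{abstract}

\section{Introduction}\label{S1}

A copositive optimization problem need not satisfy the Slater condition. Kostyukova and Tchemisova \cite{KT} showed how to repair this by means of a finite set of vectors, the {\it minimal zeros} of the set of feasible matrices. These vectors describe the minimal face of the problem and its dual cone. They also give an equivalent regular problem, to which each minimal zero contributes $p$ linear inequalities. No minimal zero can be left out of this regularization (see section \ref{S6}). The size of the regularized problem is therefore determined by the number of minimal zeros, about which \cite{KT} proves only that it is finite.

Minimal zeros of a single matrix were introduced by Hildebrand \cite{Hi}. They are the main tool in the description of minimal faces \cite{DH} and in the classification of the extreme rays of order six \cite{AHD}. Matrices with many of them are used to construct completely positive matrices of large cp-rank \cite{BSU1}. The supports of the minimal zeros form an antichain \cite{Hi}, so Sperner's theorem bounds their number by $\binom{p}{\lfloor p/2\rfloor}$, which is of order $2^p/\sqrt p$.

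The related problem of counting strict local optima of a quadratic form on a simplex has been studied in evolutionary game theory and in optimization \cite{VC,BCV,BSU2}. There, sharp bounds are known for supports of size $2$, $p-2$ and $p-1$, and double counting turns the last two into an estimate of order $2^p/p$. We know of no better general estimate for either problem.

For positive semidefinite matrices the answer is classical. Their zeros form a polytope, and the minimal zeros are its vertices. For $1\le k\le p$ and $d=p-k$, put
\begin{equation}\label{U}
U(p,k):=\binom{k+\lfloor d/2\rfloor}{k}+\binom{k+\lfloor (d-1)/2\rfloor}{k}.
\end{equation}
By McMullen's Upper Bound Theorem \cite{Mc}, this is the largest number of vertices of a $d$-dimensional polytope with at most $p$ facets.

The zero set of a copositive matrix is in general neither convex nor connected, and its supports can form patterns that no positive semidefinite matrix has. Nevertheless, we conjecture that every $A\in\cop$ has at most $U(p,k)$ minimal zeros with support of size $k$. We do not prove the conjecture in full. With $\varphi:=(1+\sqrt5)/2$, our results are the following.

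\begin{itemize}
\item The conjecture holds for every $k$ if $A$ has at most two negative eigenvalues on the span of its zeros. In this case there are at most $\varphi^p$ minimal zeros (Theorem \ref{T1}). Neither $U(p,k)$ nor the base $\varphi$ can be decreased (Proposition \ref{P1}).
\item The conjecture holds for every copositive matrix if $k\ge p-2$ (Corollary \ref{C1}) or $k\le3$ (Theorem \ref{T2}). For $k=3$, the exact maximum is $(p^3-p)/24$ for odd $p$ and $(p^3-4p)/24$ for even $p$.
\item Every face of $\cop$ has $O(2^p/p^2)$ minimal zeros (Theorem \ref{T3}).
\item For every face, at most $2^{p-m/2}$ minimal zeros have $m$ or more active indices outside their support (Theorem \ref{T4}).
\end{itemize}

Our counting scheme comes from the proof of McMullen's theorem by Alon and Kalai \cite{AK}. It needs an ordering of the vertices, which for a polytope is supplied by a linear function. The main step in Theorem \ref{T1} is to find such an ordering without convexity. We obtain it from the past and future cones of a Lorentzian form.

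The paper is organized as follows. Section \ref{S2} contains the notation, the counting lemma and the extremal examples. Section \ref{S3} treats matrices with at most two negative eigenvalues, and section \ref{S4} treats small supports. The estimates valid for all faces are proved in section \ref{S5}. In section \ref{S6}, we apply the results to regularization and to quadratic optimization over the simplex. Section \ref{S7} states what remains open.

\section{Notation, basic definitions, and preliminary results}\label{S2}

We follow the notation of \cite{KT}. Let $p\ge2$, $P:=\{1,\dots,p\}$, $\mathbf e:=(1,\dots,1)^\top$, and $T:=\{t\in\R^p_+:\mathbf e^\top t=1\}$. The standard basis vectors are denoted by $e_j$. The cone $\cop$ consists of the symmetric matrices $A$ with $t^\top At\ge0$ for all $t\in T$. For $t\in\R^p_+$, put
$$P_+(t):=\{j\in P:t_j>0\},\qquad P_0(t):=P\setminus P_+(t).$$
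The set $P_+(t)$ is the {\it support} of $t$. For $I\subset P$, we write $\R^I$ for the subspace of vectors that vanish outside $I$, and $A_I$ for the corresponding principal submatrix of $A$.

For a nonempty convex set $Q\subset\cop$, in particular for a face, the set of its {\it zeros} is
$$T_0(Q):=\{t\in T:\ t^\top Dt=0\ \ \forall D\in Q\}.$$
A zero $\tau$ is {\it minimal} if no other zero has its support contained in $P_+(\tau)$. The set $Z_Q$ of minimal zeros is finite, since their supports are pairwise incomparable. It is the vertex set of ${\rm conv}\,T_0(Q)$, see \cite[Lemma 2]{KT}. For $\tau\in Z_Q$, the set of {\it active indices} is
$$M_Q(\tau):=\{j\in P:\ e_j^\top D\tau=0\ \ \forall D\in Q\}.$$
Finally, $n_k(Q)$ is the number of $\tau\in Z_Q$ with $|P_+(\tau)|=k$. For $Q=\{A\}$, we write $T_0(A)$, $Z_A$, $M_A(\tau)$ and $n_k(A)$.

The facts in the next lemma are standard, see \cite{Hi}.

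\begin{lemma}\label{L1}
Let $A\in\cop$, $\tau\in Z_A$, and $I=P_+(\tau)$.
\begin{enumerate}
\item[(i)] We have $A\tau\ge0$, and $v^\top A\tau=0$ for all $v\in\R^I$.
\item[(ii)] For $v\in\R^I$, we have $v^\top Av\ge0$, with equality only if $v\in\R\tau$.
\item[(iii)] For $\tau'\in Z_A$, we have $\tau^\top A\tau'\ge0$. If $\tau^\top A\tau'=0$, then $v^\top A\tau'=0$ for all $v\in\R^I$.
\end{enumerate}
\end{lemma}

{\bf Proof.} The vector $\tau$ minimizes $t^\top At$ over $\R^p_+$. The first and second order necessary conditions give (i) and the inequality in (ii). Suppose that $v\in\R^I\setminus\R\tau$ and $v^\top Av=0$. Then the form vanishes on the line $\tau+\R v$. This line contains a nonzero nonnegative vector with support smaller than $I$, which contradicts the minimality of $\tau$. Statement (iii) holds because $A\tau'\ge0$ and $\tau$ is positive on $I$. $\blacksquare$

\vspace{2mm}

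Let $A$ lie in the relative interior of $Q$. Every $D\in Q$ occurs with a positive weight in a convex combination of elements of $Q$ that equals $A$. Moreover, $Dt\ge0$ for every zero $t$ of $D$. Hence
\begin{equation}\label{red}
T_0(A)=T_0(Q),\qquad Z_A=Z_Q,\qquad M_A(\tau)=M_Q(\tau)\ \ \forall\tau\in Z_Q.
\end{equation}
Thus $A$ is a minimally active element in the sense of \cite{KT}, and it is enough to count the minimal zeros of a single matrix.

We will use three classical results.
\begin{itemize}
\item {\it Gordan's theorem.} If no nontrivial nonnegative combination of finitely many given vectors is zero, then some linear function is positive on all of them.
\item {\it Mantel's theorem.} A graph with $n$ vertices and no triangle has at most $\lfloor n^2/4\rfloor$ edges.
\item {\it The skew Bollob\'as theorem} \cite{Fr,Ka}. Let $X_i,Y_i$, $i=1,\dots,N$, be sets such that $|X_i|\le a$, $|Y_i|\le b$, $X_i\cap Y_i=\emptyset$, and $X_i\cap Y_j\ne\emptyset$ for $i<j$. Then $N\le\binom{a+b}{a}$.
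\end{itemize}

The next lemma combines the count of \cite{AK} with Tuza's inequality for pairs of sets \cite{Tu}.

\begin{lemma}\label{L2}
Let $Z\subset\R^p_+\setminus\{0\}$ be a finite set with a linear order $\prec$. Suppose that for each $\tau\in Z$ there are sets $V_-(\tau),V_+(\tau)\subset P_0(\tau)$ such that
\begin{equation}\label{hit}
P_+(\tau')\cap V_-(\tau)\ne\emptyset\ \ \forall\tau'\prec\tau,\qquad
P_+(\tau')\cap V_+(\tau)\ne\emptyset\ \ \forall\tau'\succ\tau.
\end{equation}
\begin{enumerate}
\item[(i)] For every $s\in(0,1)$,
$$\sum_{\tau\in Z}s^{|P_+(\tau)|}(1-s)^{(|V_-(\tau)|+|V_+(\tau)|)/2}\le1.$$
\item[(ii)] If $V_-(\tau)\cap V_+(\tau)=\emptyset$ for all $\tau$, then $|Z|\le\varphi^p$, and at most $U(p,k)$ elements of $Z$ have support of size $k$.
\end{enumerate}
\end{lemma}

{\bf Proof.} (i) Form a random set $R\subset P$ by taking each index independently with probability $s$. By (\ref{hit}), the events
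$$\{P_+(\tau)\subset R,\ V_-(\tau)\cap R=\emptyset\},\quad\tau\in Z,$$
are pairwise disjoint. Hence $\sum_\tau s^{|P_+(\tau)|}(1-s)^{|V_-(\tau)|}\le1$, and the same holds with $V_+$. Average the two inequalities and apply the inequality of arithmetic and geometric means to each term.

(ii) Now $|V_-(\tau)|+|V_+(\tau)|\le p-|P_+(\tau)|$. For $s=1/\varphi$ we have $1-s=s^2$, so each term in (i) is at least $\varphi^{-p}$. Thus $|Z|\le\varphi^p$.

Let $|P_+(\tau)|=k$ and $d=p-k$. Then $|V_-(\tau)|\le\lfloor d/2\rfloor$ or $|V_+(\tau)|\le\lfloor(d-1)/2\rfloor$. Apply the skew Bollob\'as theorem to the pairs $(P_+(\tau),V_-(\tau))$ of the first kind in increasing order, and to the pairs $(P_+(\tau),V_+(\tau))$ of the second kind in decreasing order. This gives the two terms of (\ref{U}). $\blacksquare$

\vspace{2mm}

Call a linear order on $Z$ {\it separating} if for every $\tau\in Z$ the relations
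\begin{equation}\label{sep}
v:=\sum_{\tau'\succ\tau}\lambda(\tau')\tau'-\sum_{\tau'\prec\tau}\lambda(\tau')\tau'\in\R^{P_+(\tau)},\qquad\lambda\ge0,
\end{equation}
imply $\lambda=0$. Multiplying the vectors of $Z$ by positive numbers does not affect this property.

\begin{lemma}\label{L3}
If $Z$ has a separating order, then the conclusions of Lemma \ref{L2}(ii) hold.
\end{lemma}

{\bf Proof.} Fix $\tau\in Z$. Restrict the vectors $\tau'$ with $\tau'\succ\tau$, and the vectors $-\tau'$ with $\tau'\prec\tau$, to the coordinates in $P_0(\tau)$. Gordan's theorem gives $r\in\R^{P_0(\tau)}$ such that $r^\top\tau'>0$ for $\tau'\succ\tau$ and $r^\top\tau'<0$ for $\tau'\prec\tau$. The disjoint sets $V_\pm(\tau):=\{j:\pm r_j>0\}$ satisfy (\ref{hit}). $\blacksquare$

\vspace{2mm}

The extremal examples come from cyclic polytopes.

\begin{proposition}\label{P1}
For each $k\in P$, there is a positive semidefinite matrix $A$ of order $p$ with $n_k(A)=U(p,k)$. Moreover, $\max_kU(p,k)\ge\varphi^{p-1}/p$.
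\end{proposition}

{\bf Proof.} Let $d=p-k\ge2$. The dual of the cyclic $d$-polytope with $p$ vertices is simple and has $p$ facets and $U(p,k)$ vertices \cite{Mc}. The slack vectors of its points span a subspace $L\subset\R^p$. The polytope $L\cap T$ is projectively equivalent to the given one, and each of its vertices has exactly $d$ zero components. For $d=1$, let $L$ be spanned by $\mathbf e-e_1$ and $\mathbf e-e_2$. For $d=0$, let $L=\R\mathbf e$. In each case, the orthogonal projector $A$ onto $L^\perp$ satisfies $T_0(A)=L\cap T$ and $n_k(A)=U(p,k)$.

For $2m<p$, we have $U(p,p-2m)\ge\binom{p-m}{m}$. The sum of $\binom{p-m}{m}$ over $0\le m\le p/2$ is the $(p+1)$-st Fibonacci number, which is at least $\varphi^{p-1}$. This sum has at most $p$ terms, and the largest value of a term is attained for some $m<p/2$. $\blacksquare$

\section{Matrices with at most two negative eigenvalues}\label{S3}

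The number of negative eigenvalues of a symmetric bilinear form on a subspace means the largest dimension of a negative definite subspace of it. For the form $v^\top Av'$ on the span of $Z\subset Z_A$, this is the number of negative eigenvalues of the Gram matrix $(\tau^\top A\tau')_{\tau,\tau'\in Z}$. It does not exceed the number of negative eigenvalues of $A$.

\begin{lemma}\label{L4}
Let $B$ be a symmetric bilinear form with at most one negative eigenvalue on a subspace $H\subset\R^p$. Then there is a set $K\subset H\setminus\{0\}$, closed under addition and under multiplication by positive numbers, such that
$$K\cup(-K)=\{v\in H\setminus\{0\}:B(v,v)\le0\},\qquad B(v,v')\le0\ \ \forall v,v'\in K.$$
\end{lemma}

{\bf Proof.} Write $B(v,v)=\|h(v)\|^2-\theta(v)^2$, where $h$ is a linear map and $\theta$ is a linear function, possibly zero. Let $K$ consist of the vectors with $\theta(v)>0$ and $\theta(v)\ge\|h(v)\|$, together with the lexicographically positive vectors with $\theta(v)=0$ and $h(v)=0$. The assertions follow from the triangle and Cauchy--Schwarz inequalities. $\blacksquare$

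\begin{theorem}\label{T1}
Let $A\in\cop$ and $Z\subset Z_A$. Suppose that $A$ has at most two negative eigenvalues on the span of $Z$. Then $Z$ has a separating order. Consequently, $|Z|\le\varphi^p$, and for each $k$ at most $U(p,k)$ elements of $Z$ have support of size $k$.
\end{theorem}

{\bf Proof.} Put $W:={\rm span}\,Z$ and $B(v,v'):=v^\top Av'$.

\vspace{1mm}

{\bf Step 1.} We first remove one negative eigenvalue. If $B$ vanishes on $W$, put $u:=0$. Otherwise, choose $u\in Z$ such that $B(u,\cdot)$ does not vanish on $W$. Let
$$H:=\{v\in W:B(u,v)=0\}.$$
We claim that $B$ has at most one negative eigenvalue on $H$. This is clear for $u=0$.

Let $u\ne0$, and suppose that $H$ contains a negative definite plane $N$. By the hypothesis, $B$ is positive semidefinite on the $B$-orthogonal complement $N'$ of $N$ in $W$. Since $u\in N'$ and $B(u,u)=0$, the vector $u$ is $B$-orthogonal to $N'$. It is then $B$-orthogonal to $N\oplus N'=W$, contrary to its choice. The claim is proved. Let $K\subset H$ be the set given by Lemma \ref{L4}.

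\vspace{1mm}

{\bf Step 2.} We now define the order. By Lemma \ref{L1}(iii), $B(u,\tau)\ge0$ for all $\tau\in Z$. If $B(u,\tau)=0$, then $\tau\in H$ and $B(\tau,\tau)=0$, so $\tau$ lies in exactly one of the sets $K$ and $-K$. Hence $Z$ is the disjoint union of
$$Z^-:=Z\cap(-K),\qquad Z^0:=\{\tau\in Z:B(u,\tau)>0\},\qquad Z^+:=Z\cap K.$$
We place $Z^-$ first, $Z^0$ next, and $Z^+$ last.

Rescale the vectors of $Z^0$ so that $B(u,\tau)=1$. For distinct $\tau,\tau'\in Z^0$, the difference $\tau'-\tau$ is a nonzero vector of $H$, and
$$B(\tau'-\tau,\tau'-\tau)=-2B(\tau,\tau')\le0.$$
Therefore the rule
$$\tau\prec\tau'\iff\tau'-\tau\in K$$
defines a linear order on $Z^0$.

The set $Z^+\cup(-Z^-)$ lies in $K$. By Gordan's theorem, there is $\ell\in\R^p$ such that $\ell^\top\tau>0$ on $Z^+$ and $\ell^\top\tau<0$ on $Z^-$. No two vectors of $Z$ are proportional. Hence we can choose $c\in\R^p$ with negative components such that the numbers
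$$\gamma(\tau):=c^\top\tau/\ell^\top\tau,\quad\tau\in Z^+\cup Z^-,$$
are distinct. Order each of the sets $Z^+$ and $Z^-$ by increasing $\gamma$.

For $\tau\in Z^\pm$, put $g_\tau:=\pm(c-\gamma(\tau)\ell)$. Then $g_\tau^\top\tau'=\pm(\ell^\top\tau')(\gamma(\tau')-\gamma(\tau))$ for $\tau'\in Z^+\cup Z^-$. Since $\gamma$ is negative on $Z^+$ and positive on $Z^-$, for all $\tau,\tau'\in Z^+\cup Z^-$ we obtain
\begin{equation}\label{g}
g_\tau^\top\tau=0,\qquad g_\tau^\top\tau'>0\ \mbox{ if }\tau'\succ\tau,\qquad g_\tau^\top\tau'<0\ \mbox{ if }\tau'\prec\tau.
\end{equation}

\vspace{1mm}

{\bf Step 3.} It remains to show that the order is separating. Suppose that (\ref{sep}) holds for some $\tau\in Z$ with $\lambda\ne0$, and put $I:=P_+(\tau)$.

Let $\tau\in Z^0$. The vector $w:=v-B(u,v)\tau$ belongs to $\R^I$. It is the combination, with the coefficients $\lambda(\tau')$, of the vectors
$$\tau'-\tau\ \ (\tau'\in Z^0,\ \tau'\succ\tau),\qquad\tau-\tau'\ \ (\tau'\in Z^0,\ \tau'\prec\tau),$$
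$$\tau'\ \ (\tau'\in Z^+),\qquad-\tau'\ \ (\tau'\in Z^-).$$
All of these lie in $K$. Hence $w\in K$ and $B(w,w)\le0$. By Lemma \ref{L1}(ii), $w\in\R\tau$. Since $B(u,w)=0$ and $B(u,\tau)=1$, we get $w=0$. This contradicts $0\notin K$.

Now let $\tau\in Z^+\cup Z^-$. Then $B(u,\tau)=0$, and so $B(u,v)=0$ by Lemma \ref{L1}(iii). All vectors of $Z^0$ enter $v$ with the same sign, and therefore $\lambda$ vanishes on $Z^0$.

Next, $B(\tau,v)=0$ by Lemma \ref{L1}(i). If $\tau'$ belongs to the same class $Z^\pm$ as $\tau$, then $B(\tau,\tau')$ is nonpositive by Lemma \ref{L4} and nonnegative by Lemma \ref{L1}(iii), so it is zero. The vectors of the opposite class enter $v$ with a common sign. It follows that $B(\tau,\tau')=0$ whenever $\lambda(\tau')>0$.

By Lemma \ref{L1}(iii), $B(v,\tau')=0$ for all these $\tau'$. Thus $B(v,v)=0$, and Lemma \ref{L1}(ii) gives $v\in\R\tau$. Hence $g_\tau^\top v=0$. But (\ref{g}) and $\lambda\ne0$ give $g_\tau^\top v>0$, a contradiction.

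The order is separating, and Lemma \ref{L3} completes the proof. $\blacksquare$

\begin{corollary}\label{C1}
For every $A\in\cop$ and every $k\in P$ with $k\ge p-2$, we have $n_k(A)\le U(p,k)$.
\end{corollary}

{\bf Proof.} If $n_k(A)>0$, then $A$ is positive semidefinite on a subspace of dimension $k$. Hence $A$ has at most $p-k\le2$ negative eigenvalues, and Theorem \ref{T1} applies. $\blacksquare$

\begin{remark}{\rm
Theorem \ref{T1} covers patterns of supports that are not contained in the pattern of any positive semidefinite matrix. For such a matrix, a support of size two joins two Gram vectors with opposite directions, so these supports form a bipartite graph. The Horn matrix of order five has one negative eigenvalue, and the supports of its minimal zeros form a cycle of length five.}
\end{remark}

\section{Minimal zeros with at most three positive components}\label{S4}

In this section there is no restriction on the eigenvalues. We parametrize the entries of the matrix by angles, as in \cite{Hi}, and argue by induction, removing the two indices with the largest angle.

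\begin{theorem}\label{T2}
For every $A\in\cop$ and every $k\in P$ with $k\le3$, we have $n_k(A)\le U(p,k)$.
\end{theorem}

{\bf Proof.} Formula (\ref{U}) gives $U(p,1)=p$ and $U(p,2)=\lfloor p^2/4\rfloor$. The case $k=1$ is trivial.

A positive diagonal scaling of $A$ preserves the supports of the minimal zeros. So we may assume that all positive diagonal entries of $A$ equal $1$. By Lemma \ref{L1}(ii), this applies to every index that lies in the support of a minimal zero with at least two positive components.

If $\{i,j\}$ is the support of a minimal zero, then $A_{ij}=-1$. Three such supports cannot form a triangle $\{i,j,l\}$, since the form would take the value $-3$ at $e_i+e_j+e_l$. Mantel's theorem settles the case $k=2$.

Let $\mathcal F$ be the family of supports of size three of the minimal zeros. We write $ijl$ for $\{i,j,l\}$, and call a pair of indices {\it covered} if it lies in a member of $\mathcal F$. For $I\in\mathcal F$, Lemma \ref{L1} shows that $A_I$ is the Gram matrix of three pairwise independent unit vectors in the plane that satisfy a linear relation with positive coefficients. Hence each covered pair has $A_{ij}=\cos\theta_{ij}$ with $\theta_{ij}\in(0,\pi)$, and
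\begin{equation}\label{a1}
\theta_{ij}+\theta_{il}+\theta_{jl}=2\pi\qquad\forall\, ijl\in\mathcal F.
\end{equation}
We need three further properties.

\begin{enumerate}
\item[{\bf a)}] {\it If all three pairs in $ijl$ are covered, then $\theta_{ij}+\theta_{il}+\theta_{jl}\le2\pi$.}

Otherwise, $\psi:=2\pi-\theta_{ij}-\theta_{il}$ lies in $(0,\theta_{jl})$. Three unit vectors in the plane with the pairwise angles $\theta_{ij},\theta_{il},\psi$ satisfy a linear relation with positive coefficients $t_i,t_j,t_l$. For the corresponding vector $t$, we get $t^\top At=2t_jt_l(\cos\theta_{jl}-\cos\psi)<0$, which is impossible.

\item[{\bf b)}] {\it If $aij$ and $ail$ are distinct members of $\mathcal F$ and the pair $jl$ is covered, then $\theta_{jl}\le|\theta_{aj}-\theta_{al}|$.}

Realize both Gram matrices in one plane, with common vectors $v_a,v_i$. Each of $v_j,v_l$ is a combination of $v_a,v_i$ with negative coefficients, so both lie on the same side of the line $\R v_a$. Thus $v_j^\top v_l=\cos(\theta_{aj}-\theta_{al})$. The minimal zero $\tau$ with support $aij$ satisfies $\tau_av_a+\tau_iv_i+\tau_jv_j=0$. Therefore
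$$0\le(A\tau)_l=\tau_j(\cos\theta_{jl}-v_j^\top v_l),$$
which gives the assertion.

\item[{\bf c)}] {\it Three distinct sets $aij$, $ail$, $ajl$ cannot all belong to $\mathcal F$.}

Otherwise, {\bf b)} gives $\theta_{aj}+\theta_{al}+\theta_{jl}\le2\max\{\theta_{aj},\theta_{al}\}<2\pi$, contrary to (\ref{a1}).
\end{enumerate}

Assume that $\mathcal F\ne\emptyset$, and choose a covered pair $ab$ with the largest angle $\theta_{ab}$. Define a graph $\Gamma$ on the $p-1$ vertices $(P\setminus\{a,b\})\cup\{*\}$ as follows. Join $*$ to $i$ if $abi\in\mathcal F$. Join $i$ to $j$ if $aij\in\mathcal F$ or $bij\in\mathcal F$.

The sets $aij$ and $bij$ cannot both belong to $\mathcal F$, since {\bf b)} would give
$$\theta_{ab}\le|\theta_{ia}-\theta_{ib}|<\max\{\theta_{ia},\theta_{ib}\}.$$
Hence the edges of $\Gamma$ correspond bijectively to the members of $\mathcal F$ that meet $\{a,b\}$.

We claim that $\Gamma$ has no triangle. A triangle through $*$ is excluded by {\bf c)}. In any other triangle, two edges come from the same index $a$ or $b$, so we may assume that $aij,ail\in\mathcal F$. By {\bf c)}, the third edge comes from $bjl\in\mathcal F$. We may also assume that $\theta_{aj}\ge\theta_{al}$. Using in turn (\ref{a1}), property {\bf a)} for $abj$, and property {\bf b)}, we obtain
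$$\theta_{bl}=2\pi-\theta_{bj}-\theta_{jl}\ \ge\ \theta_{ab}+\theta_{aj}-\theta_{jl}\ \ge\ \theta_{ab}+\theta_{al}\ >\ \theta_{ab}.$$
This contradicts the choice of $ab$ and proves the claim.

By Mantel's theorem, at most $U(p-1,2)$ members of $\mathcal F$ meet $\{a,b\}$. The other members are supports of minimal zeros of the copositive matrix $A_{P\setminus\{a,b\}}$. Put $U(q,3):=0$ for $q<3$. Induction on $p$ and Pascal's rule applied to (\ref{U}) give
$$n_3(A)\le U(p-2,3)+U(p-1,2)=U(p,3).\qquad\blacksquare$$

Theorem \ref{T2} and Corollary \ref{C1} together cover all values of $k$ when $p\le6$.

\section{Estimates valid for all faces of the cone $\cop$}\label{S5}

The first case of large supports not covered by Corollary \ref{C1} is $k=p-3$. Here we obtain the right order of growth, with a constant about twice the conjectured one.

\begin{lemma}\label{L5}
For $p\ge4$ and every $A\in\cop$, we have $n_{p-3}(A)\le4p$.
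\end{lemma}

{\bf Proof.} Let $Z$ be the set of minimal zeros with exactly three zero components. We may assume that $|Z|\ge2$. By Lemma \ref{L1}(ii), $A$ has at most three negative eigenvalues. If it has at most two, Theorem \ref{T1} gives $|Z|\le U(p,p-3)=2p-4$. So suppose that it has exactly three. We will associate a spherical triangle with each $\tau\in Z$ and count the angles.

\vspace{1mm}

{\bf Step 1.} For $\tau\in Z$, put $I=P_+(\tau)$, $F=P_0(\tau)$ and $y=A\tau$. The objects that correspond to another $\tau'\in Z$ are marked by primes.

The subspace $\R^I$ has dimension $p-3$, so it is a maximal subspace on which $A$ is positive semidefinite. It therefore contains $\ker A$, and Lemma \ref{L1}(ii) gives $\ker A\subset\R\tau$. This holds for at least two different $\tau$, so $A$ is nonsingular. The matrix $G:=-A^{-1}$ has exactly three positive eigenvalues, and
$$y\in\R^F,\qquad y\ge0,\qquad y\ne0,\qquad Gy=-\tau,\qquad y^\top Gy=0.$$
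Moreover,
\begin{equation}\label{G}
\alpha^\top G\alpha\ge0\ \ \forall\alpha\in\R^F,\quad\mbox{with equality only if }\alpha\in\R y.
\end{equation}
Indeed, let $\alpha\in\R^F$ and $\alpha^\top G\alpha\le0$. The vector $w=A^{-1}\alpha$ is $A$-orthogonal to $\R^I$ and satisfies $w^\top Aw\ge0$. By the maximality of $\R^I$, we have $w\in\R^I$. Then $w^\top Aw=w^\top\alpha=0$, so $w\in\R\tau$ and $\alpha\in\R y$.

Let $\Pi:\R^p\to\R^3$ be the orthogonal projection onto the span of the eigenvectors of $G$ with positive eigenvalues. Then
\begin{equation}\label{ker}
\Pi v=0\ \mbox{ and }\ v^\top Gv\ge0\quad\Longrightarrow\quad v=0.
\end{equation}
By (\ref{G}) and (\ref{ker}), the vectors $f_j:=\Pi e_j$, $j\in F$, form a basis of $\R^3$. They span a spherical triangle $\Delta(\tau)$, whose three angles have sum greater than $\pi$.

\vspace{1mm}

{\bf Step 2.} Fix $j\in P$ and put $Z(j):=\{\tau\in Z:\tau_j=0\}$. We show that the angles at $f_j$ of the triangles $\Delta(\tau)$, $\tau\in Z(j)$, have sum at most $4\pi$.

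This is clear if $|Z(j)|\le1$, so let $|Z(j)|\ge2$. Then $G_{jj}>0$. Otherwise, by (\ref{G}), two of the vectors $y$ would be multiples of $e_j$, and two different minimal zeros would be proportional.

Let $\Pi_j$ be the composition of $\Pi$ with the orthogonal projection onto the plane $f_j^\perp$. The angle of $\Delta(\tau)$ at $f_j$ is the size of the open plane sector
$$C(\tau):=\{\Pi_j\alpha:\ \alpha\in\R^F,\ \alpha_l>0\ \ \forall l\in F\setminus\{j\}\}.$$
The vector $\Pi_jy$ lies in the closure of $C(\tau)$. It is nonzero, since $\Pi$ is injective on $\R^F$ and $G_{jj}>0$ implies $y\notin\R e_j$. We call the ray through $\Pi_jy$ the {\it mark} of $\tau$. For distinct $\tau,\tau'\in Z(j)$, the following hold.

\begin{enumerate}
\item[{\bf a)}] {\it The mark of $\tau'$ does not lie in $C(\tau)$.}

Otherwise, $\Pi(\alpha-y')=0$ for some $\alpha\in\R^F$ that is positive on $F\setminus\{j\}$. We have $\tau'_j=0$. Since $F\ne F'$, the vector $\tau'$ has a positive component in $F$. Thus $\alpha^\top\tau'>0$, and
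$$(\alpha-y')^\top G(\alpha-y')=\alpha^\top G\alpha+2\alpha^\top\tau'>0.$$
This contradicts (\ref{ker}).

\item[{\bf b)}] {\it The marks of $\tau$ and $\tau'$ are different.}

Otherwise, $\Pi v=0$ for a vector $v=y-\lambda y'-\mu e_j$ with $\lambda>0$ and $\mu\in\R$. Since $\tau_j=\tau'_j=0$,
$$v^\top Gv=2\lambda\,y^\top\tau'+\mu^2G_{jj}\ge0.$$
By (\ref{ker}), $v=0$. Then both terms above vanish, so $\mu=0$ and $\tau=\lambda\tau'$, which is impossible.
\end{enumerate}

Suppose that a ray $\rho$ that is not a mark lies in three of the sectors $C(\tau)$. Each of the three marks is reached from $\rho$ by a clockwise or a counterclockwise turn within the closure of its own sector. Two of them are reached by turns in the same direction. By {\bf b)}, one of these two lies strictly between $\rho$ and the other. It then belongs to the open sector of the other, contrary to {\bf a)}.

Hence all but finitely many rays lie in at most two sectors, and the sum of the angles at $f_j$ is at most $4\pi$. Summing over $j\in P$, we get $\pi|Z|\le4\pi p$. $\blacksquare$

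\begin{theorem}\label{T3}
Let $Q$ be a nonempty convex subset of $\cop$. Then
$$n_k(Q)\le\frac{24}{(k+1)(k+2)}\binom pk\quad\mbox{for }1\le k\le p-3,$$
and
$$|Z_Q|\le\frac{96\cdot2^p}{(p+1)(p+2)}+p+3.$$
\end{theorem}

{\bf Proof.} By (\ref{red}), we may replace $Q$ by a matrix $A$. Count the pairs $(\tau,S)$ such that $\tau\in Z_A$, $|P_+(\tau)|=k$, and $S$ is a set of $k+3$ indices containing $P_+(\tau)$. For a fixed $S$, these vectors $\tau$ are minimal zeros of the copositive matrix $A_S$. Lemma \ref{L5} gives
$$n_k(A)\binom{p-k}{3}\le4(k+3)\binom{p}{k+3},$$
which is the first inequality. Its right-hand side in the statement equals $\frac{24}{(p+1)(p+2)}\binom{p+2}{k+2}$. Sum over $k\le p-3$. By Corollary \ref{C1}, the values $k\ge p-2$ contribute at most $p+2+1$ further minimal zeros. $\blacksquare$

\vspace{2mm}

The next theorem takes the active indices into account. It gives an exponential saving for the minimal zeros at which strict complementarity fails in many coordinates.

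\begin{theorem}\label{T4}
Let $Q$ be a nonempty convex subset of $\cop$. For every $s\in(0,1)$,
$$\sum_{\tau\in Z_Q}s^{|P_+(\tau)|}(1-s)^{\,p-(|P_+(\tau)|+|M_Q(\tau)|)/2}\le1.$$
In particular,
$$\sum_{\tau\in Z_Q}\varphi^{-|P\setminus M_Q(\tau)|}\le\varphi^p,\qquad
\sum_{\tau\in Z_Q}2^{|M_Q(\tau)\setminus P_+(\tau)|/2}\le2^p.$$
\end{theorem}

{\bf Proof.} Take $A$ as in (\ref{red}). Choose $c\in\R^p$ such that the numbers $c^\top\tau$, $\tau\in Z_A$, are distinct, and order $Z_A$ by these numbers. Fix $\tau\in Z_A$ and put $I=P_+(\tau)$, $M=M_A(\tau)$ and $\gamma=c^\top\tau$.

By Lemma \ref{L1}, the kernel of $A_I$ is spanned by the restriction of $\tau$ to $I$. Since $(c-\gamma\mathbf e)^\top\tau=0$, there is $z\in\R^I$ such that the vector $r:=c-\gamma\mathbf e-Az$ vanishes on $I$. Put
$$V_\pm(\tau):=(P\setminus M)\cup\{j\in M:\pm r_j>0\}.$$

Let $\tau'$ be another minimal zero. If its support is not contained in $M$, then it meets both sets $V_\pm(\tau)$. If its support is contained in $M$, then $\tau^\top A\tau'=0$. In this case, Lemma \ref{L1}(iii) gives $z^\top A\tau'=0$, and so
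$$r^\top\tau'=c^\top\tau'-c^\top\tau.$$
Thus (\ref{hit}) holds in both cases. Since $|V_-(\tau)|+|V_+(\tau)|\le2p-|M|-|I|$, Lemma \ref{L2}(i) gives the first inequality. The other two are its cases $s=1/\varphi$ and $s=1/2$. $\blacksquare$

\section{Applications to copositive and standard quadratic problems}\label{S6}

Consider a feasible linear copositive problem with the constraint $\mathcal A(x)\in\cop$, and let $\mathcal D$ be the set of its feasible matrices $\mathcal A(x)$. Suppose that the Slater condition fails. For a finite nonempty set $V\subset T_0(\mathcal D)$, let $\sigma(V)$ be the least positive component of the vectors of $V$. Let $\Omega(V)$ be the set of points of $T$ whose $\ell_1$-distance from ${\rm conv}\,V$ is at least $\sigma(V)$. By \cite[Theorem 5]{KT}, the constraint is equivalent to the system
\begin{equation}\label{reg}
\mathcal A(x)t\ge0\ \ \forall t\in V,\qquad t^\top\mathcal A(x)t\ge0\ \ \forall t\in\Omega(V).
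\end{equation}
We call this system {\it regular} if some feasible $x$ satisfies all the inequalities indexed by $\Omega(V)$ strictly. It is shown in \cite{KT} that the system is regular for $V=Z_{\mathcal D}$.

\begin{corollary}\label{C2}
The least size of a set $V$ for which (\ref{reg}) is regular equals $|Z_{\mathcal D}|$. This number is $O(2^p/p^2)$. It is at most $\varphi^p$ if some matrix in the relative interior of $\mathcal D$ has at most two negative eigenvalues on the span of its zeros. There are problems of the latter kind for which it is at least $\varphi^{p-1}/p$.
\end{corollary}

{\bf Proof.} Let (\ref{reg}) be regular and $\tau\in Z_{\mathcal D}$. Then $\tau\notin\Omega(V)$. By \cite[Proposition 1]{KT}, the support of every point of $T\setminus\Omega(V)$ contains the support of some $t\in V$. Since $\tau$ is minimal, $t=\tau$. Hence $Z_{\mathcal D}\subset V$. The upper bounds follow from Theorems \ref{T3} and \ref{T1}. For the lower bound, take $\mathcal A(x)=xA$, $x\in\R$, with a matrix $A$ from Proposition \ref{P1}. $\blacksquare$

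\vspace{2mm}

The results also apply to the standard quadratic problem of minimizing $t^\top Dt$ over $T$, where $D$ is an arbitrary symmetric matrix.

\begin{corollary}\label{C3}
\begin{enumerate}
\item[(i)] The standard quadratic problem has $O(2^p/p^2)$ isolated global minimizers. For $k\le3$ and for $k\ge p-2$, at most $U(p,k)$ of them have support of size $k$.
\item[(ii)] If $D$ has at most one negative eigenvalue on $\mathbf e^\perp$, then the problem has at most $\varphi^p$ strict local minimizers. For every $k$, at most $U(p,k)$ of them have support of size $k$.
\end{enumerate}
\end{corollary}

{\bf Proof.} (i) Let $\mu$ be the optimal value. The global minimizers are the zeros of the copositive matrix $A=D-\mu\mathbf e\mathbf e^\top$. If $t,t'$ are distinct zeros with $P_+(t')\subset P_+(t)$, then $t'^\top At=0$, and the segment between them consists of zeros. Hence every isolated zero is minimal. Now apply Theorems \ref{T2} and \ref{T3} and Corollary \ref{C1}.

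(ii) Let $Z$ be any finite set of strict local minimizers. For $\tau,\tau'\in Z$, we have $(\tau'-\tau)^\top D\tau\ge0$ and $(\tau-\tau')^\top D\tau'\ge0$. Adding these inequalities gives $(\tau'-\tau)^\top D(\tau'-\tau)\le0$. Take the set $K$ from Lemma \ref{L4} for $H=\mathbf e^\perp$, and order $Z$ by the rule $\tau\prec\tau'\iff\tau'-\tau\in K$.

Suppose that (\ref{sep}) holds with $\lambda\ne0$. As in Step 3 of the proof of Theorem \ref{T1}, the vector $w:=v-(\mathbf e^\top v)\tau$ belongs to $K\cap\R^{P_+(\tau)}$. Thus $w\ne0$, $w^\top Dw\le0$, and both $w$ and $-w$ are feasible directions at $\tau$. This is impossible at a strict local minimizer. So the order is separating, and Lemma \ref{L3} applies. $\blacksquare$

\section{Conclusions}\label{S7}

We have extended the Upper Bound Theorem from the vertices of polytopes to the minimal zeros of copositive matrices in two situations: for all support sizes when there are at most two negative eigenvalues on the span of the zeros, and for all matrices when the support size is at most $3$ or at least $p-2$. In both, the bound is exact.

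For arbitrary faces of $\cop$, the largest number of minimal zeros lies between $\varphi^{p-1}/p$ and $O(2^p/p^2)$. Two questions remain open.
\begin{itemize}
\item Does $n_k(A)\le U(p,k)$ hold for every copositive matrix? The first case not covered here is $p=7$, $k=4$.
\item Is there an $\varepsilon>0$ such that every face of $\cop$ has at most $(2-\varepsilon)^p$ minimal zeros? By Theorem \ref{T4}, it is enough to count the minimal zeros with $|M_Q(\tau)\setminus P_+(\tau)|\le\delta p$, for any one fixed $\delta>0$.
\end{itemize}

\end{document}
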